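\documentclass{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[subsection]
\newtheorem{assM}{\textbf{M}\hspace{-3pt}}
\newtheorem{assRW}{\textbf{RW}\hspace{-3pt}}
\newtheorem{assBRW}{\textbf{BRW}\hspace{-3pt}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\mom}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\mustar}{\mu^\star}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{Convergence of Discrete Diffusion Models from One-Step Posteriors:\\ Masked and Random Walk dynamics}
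\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conforti, Durmus, Pham and Raoul obtained convergence bounds, linear in the dimension and valid for unbounded score estimates, for three discrete diffusion models: masked diffusion and the random walk on $\Z_m^d$, and a biased random walk on $\N^d$. Their analysis follows the score along the time-reversed process by stochastic calculus. We give short proofs of these bounds for the same three samplers. The starting point is that the score determines the posterior mean of the noise added during one step of the time grid. On the finite state spaces, this reduces the analysis to a comparison of explicit discrete distributions followed by a telescoping sum. The resulting bounds are stronger than the original ones. For masked diffusion they require neither full support, nor an $\mathrm L^2$ score assumption, nor early stopping, and they are logarithmic in $m$. For the two walks, a logarithmic factor disappears from the discretization error.
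\end{abstract}

\section{Introduction}

Discrete Diffusion Models (DDMs) generate categorical or count data by learning to undo a Markov noising process \cite{Austin,Campbell,Lou}. A sampler evaluates an estimate of the score at finitely many times and holds it fixed in between. Its error therefore has three sources: the initial distribution, the estimate, and the time grid.

Conforti, Durmus, Pham and Raoul \cite{CDPR} bound these errors for three noising processes, without assuming that the estimate is bounded. They derive a Hamilton--Jacobi--Bellman equation, apply It\^o's formula to the score along the backward process, check that the local martingales so obtained are martingales, and insert the outcome in Girsanov's formula. The later analysis of uniform and masking noise in \cite{DHW} also rests on Girsanov's formula and martingale identities.

This paper proves all three bounds of \cite{CDPR} by applying Bayes' rule to one step of the forward process. The random walk shows the idea most clearly. Over a step $[a,b]$, the forward process and the sampler both move by independent Poisson numbers of jumps. The log-likelihood of the sampler is affine in these numbers, so only their posterior means matter, and these means are exactly $(b-a)/2$ times the score at time $b$. Hence the step costs at most the score loss plus
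\[
F(a)-F(b)+(b-a)F'(b),
\]
where $F(s)$ is the relative entropy of the forward marginal with respect to equilibrium. The score at intermediate times never enters. For masked diffusion the score gives the one-coordinate posteriors, and the step costs a total correlation plus $d$ divergences between explicit categorical laws.

These two proofs use no backward generator, no path measure and no martingale. On $\N^d$ the jump rates depend on the state. There we use the elementary likelihood of a time-homogeneous jump chain in place of the Poisson likelihood, and estimate one additional term. No result of \cite{CDPR} is used. Beyond textbook facts on entropy and Markov chains, we quote only the classical mixing estimate \eqref{eq:mix}, which serves for the initial error as it does in \cite{CDPR}.

\textbf{Notation.} We write $\KL(\mu|\nu)$ for relative entropy, $H$ for Shannon entropy, and $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. For $z\geq0$ and $w>0$, let
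\[
D(z,w)=z\log(z/w)-z+w\geq0 .
\]
The vector $x^{-i}$ is $x$ without its $i$-th coordinate, $\bfe_1,\dots,\bfe_d$ is the canonical basis, and $m\geq2$. The symbols $C$ and $\lesssim$ involve only absolute constants, and $\tilde O$ hides logarithmic factors.

\section{Discrete diffusion models}

\subsection{Forward process and generative chain}

Let $(X_s)_{s\geq0}$ be a continuous-time Markov chain started from the data distribution $\mustar$, and let $\mu_s=\Law(X_s)$. We work in forward time throughout. Fix a grid
\[
T=s_0>s_1>\dots>s_K=\eta\geq0,\qquad h_k=s_{k-1}-s_k,\qquad h=\max_k h_k .
\]
The grid points of \cite{CDPR} are $t_k=T-s_k$. \emph{Whenever step $k$ is under discussion, we write $a=s_k$ and $b=s_{k-1}$.}

Each model has a score $u_s^\sigma(x)$, indexed by the possible moves $\sigma$. Step $k$ of the sampler uses an estimate $v_k^\sigma>0$ of $u_b^\sigma$. We abbreviate
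\[
U_s^\sigma=u_s^\sigma(X_s),\qquad V^\sigma=v_k^\sigma(X_b).
\]
The sampler starts from a law $\gamma$ and applies Markov kernels $\hat P_1,\dots,\hat P_K$, so its output has law $\hat\mu=\gamma\hat P_1\cdots\hat P_K$. The kernels below are the transitions between grid times of the generative processes in \cite[Section 2.2]{CDPR}.

For $c\in(0,1/2]$ and $L\geq2$, call the grid \emph{$(c,L)$-adapted} if
\[
h_k\leq c\min\{\max\{s_{k-1}-\eta,\,1/L\},\,1\}\qquad\text{for all }k .
\]
The decreasing step sizes of \cite{CDPR} attain equality, except in a last step that covers the remainder. Counting separately the steps with $s_{k-1}-\eta$ above $1$, in $[1/L,1]$, and below $1/L$, we see that such a grid has
\begin{equation}\label{eq:K}
K\lesssim(T+\log L)/c .
\end{equation}

\subsection{The three models}

\subsubsection{Random walk on \texorpdfstring{$\Z_m^d$}{Zmd}}

The set of moves is $\mcs=\{\pm\bfe_\ell:1\leq\ell\leq d\}$, and $X$ jumps from $x$ to $x+\sigma$ at rate $q^\sigma(x)=1/2$. It is reversible with respect to the uniform law $\gamma$. The score is
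\begin{equation}\label{eq:score}
u_s^\sigma(x)=f_s(x+\sigma)/f_s(x),\qquad f_s=\mu_s/\gamma .
\end{equation}
The kernel $\hat P_k(y,\cdot)$ is the law of $y+\sum_\sigma n^\sigma\sigma$, where the $n^\sigma$ are independent Poisson variables with means $h_kv_k^\sigma(y)/2$.

\subsubsection{Masked diffusion on \texorpdfstring{$\Z_m^d$}{Zmd}}

Let $\beta:[0,\infty)\to[0,1]$ be measurable and set $\alpha_s=\exp(-\int_0^s\beta)$. Let $\tau_1,\dots,\tau_d$ be independent of each other and of $X_0$, with $\PP(\tau_i>s)=\alpha_s$. Then $X_s^i$ equals $X_0^i$ for $s<\tau_i$, and equals the mask symbol $m$ afterwards. If $y^i=m$ and $j\in\Z_m$, the score is
\[
u_s^{ij}(y)=\mu_s(y^{i\to j})/\mu_s(y),
\]
where $y^{i\to j}$ is $y$ with its $i$-th coordinate set to $j$. The initial law $\gamma$ is the law that $X_T$ has when $X_0$ is uniform on $\Z_m^d$.

In step $k$, started from $y$, the masked coordinates evolve independently. As $s$ runs from $b$ down to $a$, coordinate $i$ takes the value $j$ at rate $\beta(s)v_k^{ij}(y)$, and then keeps it. So $\hat P_k(y,\cdot)$ is a product of laws $\hat P_k^i(y,\cdot)$. Unmasked coordinates do not move, and for $y^i=m$,
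\begin{equation}\label{eq:maskkernel}
\hat P_k^i(y,m)=\rme^{-\delta\bar v},\qquad
\hat P_k^i(y,j)=(1-\rme^{-\delta\bar v})\frac{v_k^{ij}(y)}{\bar v},
\qquad\text{where }\ \delta=\int_a^b\beta,\quad \bar v=\sum_{j}v_k^{ij}(y).
\end{equation}

\subsubsection{Biased random walk on \texorpdfstring{$\N^d$}{Nd}}

The moves are again $\pm\bfe_\ell$, now with rates $q^{\bfe_\ell}(x)=1$ and $q^{-\bfe_\ell}(x)=x^\ell$. Each coordinate thus counts a population whose individuals arrive at rate $1$ and die independently at rate $1$. The chain is reversible with respect to $\gamma=\mathrm{Poisson}(1)^{\otimes d}$, and the score is given by \eqref{eq:score}. The kernel $\hat P_k(y,\cdot)$ is the law at time $h_k$ of the chain started at $y$ that jumps from $x$ to $x+\sigma$ at rate $v_k^\sigma(y)q^\sigma(x)$.

When $y+\sigma\notin\N^d$ there is no ratio to estimate, but a value is needed to define the sampler. We then set $u_s^\sigma(y)=v_k^\sigma(y)=1$, which is the default value that \cite{CDPR} gives to pairs that are not transitions.

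For both walks, the relative entropy and the discrete Fisher information are
\[
F(s)=\KL(\mu_s|\gamma),\qquad I(s)=\sum_{\sigma\in\mcs}\E\big[q^\sigma(X_s)D(U_s^\sigma,1)\big].
\]
The law $\mu_s$ has full support for $s>0$, and we set $I(0)=\infty$ if $\mustar$ does not. On $\Z_m^d$, the Fisher information of \cite{CDPR} equals $2I$. The logarithmic Sobolev inequality on the cycle \cite[Section 4.2]{DSC} and its modified form for the Poisson law \cite{Wu,Chafai} give, for every $\mustar$,
\begin{equation}\label{eq:mix}
F(T)\leq\rme^{-\kappa T}F(0),\qquad\text{with }\kappa=\frac{16\pi^2}{25m^2}\text{ on }\Z_m^d\ \text{ and }\ \kappa=1\text{ on }\N^d .
\end{equation}

\section{Main results}

For each model we state the assumption on the estimate, then the bound, and then how the theorems of \cite{CDPR} follow from it.

\subsection{Masked diffusion on \texorpdfstring{$\Z_m^d$}{Zmd}}

We need only the entropic part of the score assumption of \cite{CDPR}.

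\begin{assM}
$\displaystyle\sum_{k=1}^K\loss_k\leq\varepsilon^2T$, where $\displaystyle\loss_k=h_k\,\E\sum_{i:X_b^i=m}\ \sum_{j\in\Z_m}D(U_b^{ij},V^{ij})$.
\end{assM}

\begin{theorem}\label{thm:mask}
Assume \textbf{\textup{M1}}. For every $\mustar$ on $\Z_m^d$, every $\eta\in[0,T)$ and every grid,
\begin{equation}\label{eq:mask}
\KL(\mu_\eta|\hat\mu)\leq
\underbrace{d\alpha_T\log m}_{\text{initial error}}
+\underbrace{\rme^h\varepsilon^2T}_{\text{approximation error}}
+\underbrace{hd\Big[1+\log m+2\log\Big(1+\frac{\alpha_\eta}{1-\alpha_\eta+h}\Big)\Big]}_{\text{discretization error}} .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:mask}.

\begin{theorem}\label{thm:masktv}
Assume \textbf{\textup{M1}}, and let $\mathcal E$ be the right-hand side of \eqref{eq:mask}. Then
\[
\tv{\mustar-\hat\mu}\leq1-\alpha_\eta^d+\sqrt{\mathcal E/2}.
\]
If the sampler is started at $(m,\dots,m)$ instead, the bound holds with the additional term $d\alpha_T$.
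\end{theorem}

\begin{proof}
Use $\PP(X_\eta\neq X_0)=1-\alpha_\eta^d$ and Pinsker's inequality. The two initial laws are at distance $1-(1-\alpha_T)^d\leq d\alpha_T$, and Markov kernels do not increase this distance.
\end{proof}

\begin{remark}\normalfont
The bracket in \eqref{eq:mask} is at most $m+2\alpha_\eta/(1-\alpha_\eta)$. This gives \cite[Theorems 3.1.1 and 3.1.2]{CDPR}, without their term $(\rme^h-1)dmT$.

If $\beta\equiv1$ and $h\leq c\leq1/2$, then $\alpha_\eta/(1-\alpha_\eta)\leq1/\eta$, so that
\[
\mathcal E\lesssim d\rme^{-T}\log m+\varepsilon^2T+cd\log(m+1/\eta),\qquad 1-\alpha_\eta^d\leq d\eta .
\]
This gives the bounds of \cite[Theorems 3.1.3 and 3.1.4]{CDPR}. Their step counts follow from \eqref{eq:K}. Indeed, their parameter $L=d^{-1}\E\sum_{i,j}D(U_\eta^{ij}\one_{X^i_\eta=m},1)$ is at most $m+1/\eta$, because $D(z,1)\leq1+z^2$ and, by \eqref{eq:maskscore} below, $\sum_jU_\eta^{ij}=\alpha_\eta/(1-\alpha_\eta)$ on an event of probability $1-\alpha_\eta$.

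A uniform grid already does better than their $\tilde O(dm/\varepsilon^2)$ steps. With $\eta=0$, $T=\log(dm/\varepsilon^2)$ and $K=\lceil dT/\varepsilon^2\rceil$, the total variation error is $\tilde O(\varepsilon)$.
\end{remark}

\subsection{Random walk on \texorpdfstring{$\Z_m^d$}{Zmd}}

\begin{assRW}
$\displaystyle\sum_{k=1}^K\loss_k\leq\varepsilon^2T$, where $\displaystyle\loss_k=h_k\sum_{\sigma\in\mcs}\E\,D(U_b^\sigma,V^\sigma)$.
\end{assRW}

\begin{theorem}\label{thm:rw}
Assume \textbf{\textup{RW1}}, and that $\eta>0$ or $\mustar$ has full support. For every grid,
\[
\KL(\mu_\eta|\hat\mu)\leq\rme^{-\frac{16\pi^2}{25m^2}T}F(0)+\tfrac12\varepsilon^2T+hI(\eta).
\]
If the grid is $(c,L)$-adapted with $L\geq I(\eta)/d$, the last term can be replaced by $c\,(d+2F(0))$. Moreover,
\[
F(0)\leq d\log m,\qquad \eta I(\eta)\leq F(0),\qquad \tv{\mustar-\mu_\eta}\leq d\eta .
\]
\end{theorem}

The proof is in Section~\ref{sec:rw}.

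\begin{remark}\normalfont
The first bound with $\eta=0$ is \cite[Theorem 3.2.1]{CDPR}. The second, with Pinsker's inequality and \eqref{eq:K}, gives \cite[Theorems 3.2.2 and 3.2.3]{CDPR}, and removes the factor $\log L$ from their discretization error. For instance, $T=\kappa^{-1}\log(d\log m/\varepsilon^2)$, $c=\varepsilon^2/(d\log m)$ and $\eta=\varepsilon/d$ give total variation error $\tilde O(m\varepsilon)$ in $\tilde O(dm^2/\varepsilon^2)$ steps.
\end{remark}

\subsection{Biased random walk on \texorpdfstring{$\N^d$}{Nd}}

Write $R_s^\sigma=q^\sigma(X_s)U_s^\sigma$ and $\mom_r=\sum_\ell\E[(X_0^\ell)^r]$. The following is the score assumption of \cite{CDPR}, in forward time.

\begin{assBRW}
$\sum_k\loss_k\leq\varepsilon^2T$ and $\sum_k\loss_k'\leq\varepsilon^2T$, where
\[
\loss_k=\sum_{\sigma}\int_a^b\E\Big[R_s^\sigma\log\frac{U_b^\sigma}{V^\sigma}+(V^\sigma-U_b^\sigma)q^\sigma(X_b)\Big]\rmd s,
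\qquad
\loss_k'=h_k\sum_\sigma\E\big[(V^\sigma-U_b^\sigma)^2q^\sigma(X_b)^2\big].
\]
\end{assBRW}

\begin{theorem}\label{thm:brw}
Assume \textbf{\textup{BRW1}}, that $\mom_2<\infty$, and that $\eta>0$ or $I(0)<\infty$. For every grid with $h\leq1$,
\[
\KL(\mu_\eta|\hat\mu)\leq\rme^{-T}F(0)+2\varepsilon^2T+Ch(dT+\mom_2)+ChI(\eta).
\]
If the grid is $(c,L)$-adapted with $L\geq I(\eta)/d$, then $hI(\eta)$ can be replaced by $c\,(d+2F(0))$. Moreover,
\[
F(0)\leq d+\mom_2,\qquad \eta I(\eta)\leq F(0),\qquad \tv{\mustar-\mu_\eta}\leq(d+\mom_1)\eta .
\]
\end{theorem}

The proof is in Section~\ref{sec:brw}.

\begin{remark}\normalfont
On an adapted grid the discretization error is thus at most $Cc\,(dT+d+\mom_2)$. With Pinsker's inequality and \eqref{eq:K}, this gives \cite[Theorems 3.3.1 and 3.3.2]{CDPR}, again without the factor $\log L$. The choices $T=\log((d+\mom_2)/\varepsilon^2)$, $c=\varepsilon^2/(d+\mom_2)$ and $\eta=\varepsilon/(d+\mom_1)$ give total variation error $\tilde O(\varepsilon)$ in $\tilde O((d+\mom_2)/\varepsilon^2)$ steps.
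\end{remark}

\section{Related works}

\paragraph*{Continuous-time analyses}
The models, samplers and assumptions above come from \cite{CDPR}. So does the idea of telescoping a monotone Fisher information, which goes back to \cite{CDG} for Gaussian noise and to \cite{Pham} on the hypercube. Dmitriev, Huang and Wei \cite{DHW} obtain bounds that are linear in $d$ and logarithmic in $m$, under the entropic loss alone, for $\tau$-leaping with uniform noise and for a modified masked sampler. Their masked bound also adapts to the structure of the data. For uniform noise they split the Girsanov integrand by a three-point identity for Bregman divergences, and use a martingale property to separate approximation from discretization. Lemma~\ref{lem:rw} replaces these three steps by one Poisson identity. The analysis of \cite{Liang25} avoids Girsanov's formula by differentiating the divergence, but it assumes a bounded estimate and is quadratic in $d$.

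\paragraph*{Masked diffusion models}
When the unmasking probabilities are prescribed in advance, the discretization error is a sum of total correlations. It has been studied in \cite{LiCai,CCL,LZ,Wainwright,SZ}. The bound on this sum in Lemma~\ref{lem:tc} belongs to that line of work, which starts with Li and Cai; see in particular \cite[Proposition 2]{SZ}. We include a direct proof. The sampler \eqref{eq:maskkernel} is not of that type, since its unmasking probabilities depend on the unnormalized and unbounded estimate. Lemma~\ref{lem:coord} supplies the missing comparison. For the Euler sampler and an $\mathrm L^1$ score assumption, \cite{Liang26} obtains a better dependence on the accuracy by working directly in total variation.

\paragraph*{Information-theoretic arguments}
The closest precedent for our treatment of the walks is the discrete-time analysis of Gaussian diffusion by Reeves and Pfister \cite{RP}, in which the error is a difference between an integral and a Riemann sum. The posterior mean \eqref{eq:robbins} is a relative of Robbins' formula \cite{Robbins}, and \eqref{eq:maskscore} is due to \cite{Ou}. Relations between score-entropy losses and the loss of information along the forward process are developed in \cite{Jeon,Casado}. On $\N^d$, the commutation relation \eqref{eq:commute} and its use together with convexity are classical \cite{Chafai}. Identity \eqref{eq:condmean} is \cite[Lemma 5.2.5]{CDPR}, which we deduce from that relation.

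\section{Proofs}

The chain rule for the pair $(X_b,X_a)$, followed by projection on the second component, gives
\[
\KL(\mu_a|\nu\hat P_k)\leq\KL(\mu_b|\nu)+\Delta_k,\qquad
\Delta_k:=\E\,\KL\big(\Law(X_a|X_b)\,\big|\,\hat P_k(X_b,\cdot)\big),
\]
for every law $\nu$. By induction,
\begin{equation}\label{eq:chain}
\KL(\mu_\eta|\hat\mu)\leq\KL(\mu_T|\gamma)+\sum_{k=1}^K\Delta_k .
\end{equation}
It remains to bound $\Delta_k$ in each model.

\subsection{Masked diffusion on \texorpdfstring{$\Z_m^d$}{Zmd}}\label{sec:mask}

\subsubsection{Error of one step}

Since $\hat P_k(y,\cdot)$ is a product law,
\[
\Delta_k=\underbrace{\sum_iH(X_a^i|X_b)-H(X_a|X_b)}_{\Delta_k'}
+\underbrace{\sum_i\E\,\KL\big(\Law(X_a^i|X_b)\,\big|\,\hat P_k^i(X_b,\cdot)\big)}_{\Delta_k''} .
\]
Steps with $\delta=0$ have $\Delta_k=0$ and are ignored. Note that $\alpha_a-\alpha_b\leq\delta\leq h_k$.

\begin{lemma}\label{lem:tc}
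$\sum_k\Delta_k'\leq hd\log m$.
\end{lemma}

\begin{proof}
The chain rule gives $H(X_a|X_b)\geq\sum_iH(X_a^i|X_b,X_a^{-i})$, because conditioning reduces entropy. Let $B_i=\one_{a<\tau_i\leq b}$. Given $X_b^i$, knowing $X_a^i$ amounts to knowing $B_i$ and, if $B_i=1$, the value $X_0^i$. So for any discrete function $W$ of $(X_0,(\tau_l)_{l\neq i})$, the independence of $\tau_i$ gives
\[
H(X_a^i|X_b^i,W)=H(B_i|X_b^i)+(\alpha_a-\alpha_b)H(X_0^i|W).
\]
Apply this with $W=X_b^{-i}$ and with $W=(X_a^{-i},X_b^{-i})$, and subtract. Since $X_0^i\to X_a^{-i}\to X_b^{-i}$ is a Markov chain, we get
\[
\Delta_k'\leq(\alpha_a-\alpha_b)\,[G(b)-G(a)],\qquad G(s):=\sum_iH(X_0^i|X_s^{-i}),
\]
and also $G(a)\leq G(b)$. Bound $\alpha_a-\alpha_b$ by $h$ and telescope, using $0\leq G\leq d\log m$.
\end{proof}

\begin{lemma}\label{lem:coord}
Let $p_k=(\alpha_a-\alpha_b)/(1-\alpha_b)$. Then $\Delta_k''\leq\rme^h\loss_k+d(\alpha_a-\alpha_b)(p_k+h)$.
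\end{lemma}

\begin{proof}
Condition on $X_b=y$. Unmasked coordinates contribute nothing, so let $y^i=m$ and write $u_j=u_b^{ij}(y)$, $v_j=v_k^{ij}(y)$ and $p=p_k$. The independence of $\tau_i$ gives
\begin{equation}\label{eq:maskscore}
u_j=\frac{\alpha_b}{1-\alpha_b}\,\PP(X_0^i=j\,|\,X_b^{-i}=y^{-i}).
\end{equation}
It also shows that $X_a^i=m$ with conditional probability $1-p$, and that $X_a^i=j$ with conditional probability $p\,\PP(X_0^i=j|X_b^{-i}=y^{-i})=\lambda u_j$, where $\lambda=\rme^\delta-1$. In particular $\lambda\sum_ju_j=p$.

Since $1-\rme^{-x}\geq x\rme^{-x}$, formula \eqref{eq:maskkernel} gives $\hat P_k^i(y,j)\geq\delta v_j\rme^{-\delta\bar v}$. The divergence for coordinate $i$ is therefore at most
\[
\delta\bar v+(1-p)\log(1-p)+\sum_j\lambda u_j\log\frac{\lambda u_j}{\delta v_j}
\ \leq\ \lambda\sum_jD(u_j,v_j)+p^2+p\delta .
\]
Here we used $\delta\leq\lambda\leq\delta\rme^\delta$ and $(1-p)\log(1-p)\leq p^2-p$. Finally, $\lambda\leq\rme^hh_k$, and $X_b$ has $d(1-\alpha_b)$ masked coordinates on average.
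\end{proof}

\subsubsection{Convergence proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
If $y$ has $n(y)$ unmasked coordinates, then $\mu_T(y)\leq m^{n(y)}\gamma(y)$. Since $\E\,n(X_T)=d\alpha_T$, we get $\KL(\mu_T|\gamma)\leq d\alpha_T\log m$.

For $z\in(1-\alpha_a,1-\alpha_b]$ we have $p_k\leq\min\{1,h/z\}\leq2h/(h+z)$. Hence
\[
\sum_k(\alpha_{s_k}-\alpha_{s_{k-1}})(p_k+h)\leq h+\int_{1-\alpha_\eta}^1\frac{2h\,\rmd z}{h+z}
=h+2h\log\Big(1+\frac{\alpha_\eta}{1-\alpha_\eta+h}\Big).
\]
Inserting Lemmas~\ref{lem:tc} and~\ref{lem:coord} in \eqref{eq:chain} gives \eqref{eq:mask}.
\end{proof}

\subsection{Random walk on \texorpdfstring{$\Z_m^d$}{Zmd} and biased random walk on \texorpdfstring{$\N^d$}{Nd}}

We will use the identity
\begin{equation}\label{eq:poisson}
\E[Ng(N)]=\lambda\,\E[g(N+1)]\qquad\text{for }N\sim\mathrm{Poisson}(\lambda)\text{ and }g\geq0 .
\end{equation}

\subsubsection{Entropy dissipation}

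We have $F(0)\leq-\E\log\gamma(X_0)$. This equals $d\log m$ on $\Z_m^d$, and is at most $d+\mom_2$ on $\N^d$ because $\log n!\leq n^2$. Also, $\tv{\mustar-\mu_\eta}$ is at most the probability of a jump before time $\eta$, hence at most $\eta\sum_\sigma\E\,q^\sigma(X_0)$. This proves the bounds on these two quantities in Theorems~\ref{thm:rw} and~\ref{thm:brw}.

Next we recall the entropy dissipation identity
\begin{equation}\label{eq:debruijn}
F(a)-F(b)=\int_a^bI(s)\,\rmd s .
\end{equation}
To check it, use the forward equation and detailed balance to write
\[
\frac{\rmd}{\rmd s}\sum_x\gamma(x)\phi(f_s(x))
=-\frac12\sum_{x,\sigma}\gamma(x)q^\sigma(x)\,[f_s(x+\sigma)-f_s(x)]\,[\phi'(f_s(x+\sigma))-\phi'(f_s(x))].
\]
For $\phi=D(\cdot,1)$ the right-hand side is $-I(s)$. On $\N^d$, first take $\phi(1)=0$ and $\phi'$ equal to $\log$ truncated to $[-n,n]$. The sums then converge absolutely, since the first moment of $X_s$ is bounded in $s$. Integrate in $s$ and let $n\to\infty$ by monotone convergence.

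\begin{lemma}\label{lem:sum}
Suppose that $I$ is non-increasing, and that $\eta>0$ or $I(0)<\infty$. Then $\eta I(\eta)\leq F(0)$, and
\[
\Sigma:=\sum_kh_k\,[I(s_k)-I(s_{k-1})]\leq hI(\eta).
\]
If the grid is $(c,L)$-adapted with $L\geq I(\eta)/d$, then $\Sigma\leq c\,(d+2F(0))$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:debruijn}, and the second by telescoping. On an adapted grid, $h_k\leq c\max\{s_k-\eta+h_k,1/L\}$, and so $h_k\leq c/L+2c(s_k-\eta)$. The term $c/L$ contributes at most $cI(\eta)/L\leq cd$ to $\Sigma$. For the other term, summation by parts gives
\[
\sum_{k=1}^K(s_k-\eta)[I(s_k)-I(s_{k-1})]\leq\sum_{k=1}^{K-1}(s_k-s_{k+1})I(s_k)\leq\int_\eta^TI(s)\,\rmd s\leq F(0).\qedhere
\]
\end{proof}

For both walks, let $N^\sigma$ be the number of jumps of $X$ equal to $-\sigma$ during $(a,b]$. Thus $X_a=X_b+\sum_\sigma N^\sigma\sigma$.

\subsubsection{Convergence proof on \texorpdfstring{$\Z_m^d$}{Zmd}}\label{sec:rw}

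\begin{lemma}\label{lem:rw}
$\Delta_k\leq\frac12\loss_k+F(a)-F(b)-h_kI(b)$.
\end{lemma}

\begin{proof}
The $N^\sigma$ are $\mathrm{Poisson}(h_k/2)$ variables, independent of each other and of $X_a$. Let $\pi$ be their joint law. Given $X_b=y$, their posterior law and the law of the counts drawn by the sampler are, respectively,
\[
\pi(n)\,\frac{f_a(y+\sum_\sigma n^\sigma\sigma)}{f_b(y)}
\qquad\text{and}\qquad
\pi(n)\prod_\sigma v_k^\sigma(y)^{n^\sigma}\rme^{-h_k(v_k^\sigma(y)-1)/2}.
\]
In both cases the new state is $y+\sum_\sigma n^\sigma\sigma$. By data processing,
\[
\Delta_k\leq F(a)-F(b)+\sum_\sigma\E\Big[\frac{h_k}2(V^\sigma-1)-N^\sigma\log V^\sigma\Big].
\]
By \eqref{eq:poisson}, $\E[N^\sigma\one_{X_b=y}]=\frac{h_k}2\PP(X_b-\sigma=y)$, that is,
\begin{equation}\label{eq:robbins}
\E[N^\sigma|X_b]=\frac{h_k}{2}\,U_b^\sigma .
\end{equation}
It remains to note that $v-1-u\log v=D(u,v)-D(u,1)$.
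\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rw}]
Here $I(s)=\frac12\sum_\sigma\KL(\mu_s(\cdot+\sigma)|\mu_s)$. The walk commutes with translations, so $I$ is non-increasing by data processing. Thus \eqref{eq:debruijn} gives $F(a)-F(b)\leq h_kI(a)$, and Lemma~\ref{lem:rw} gives $\sum_k\Delta_k\leq\frac12\varepsilon^2T+\Sigma$. Conclude with \eqref{eq:chain}, \eqref{eq:mix} and Lemma~\ref{lem:sum}.
\end{proof}

\subsubsection{Convergence proof on \texorpdfstring{$\N^d$}{Nd}}\label{sec:brw}

We work under the assumptions of Theorem~\ref{thm:brw}, so $\mu_s$ has full support for $s\geq\eta$. When a coordinate $\ell$ is fixed, we write $\bfe=\bfe_\ell$ and use the superscripts $\pm$ for the moves $\pm\bfe$. By the definition of $\gamma$,
\[
R_s^+=U_s^+=\frac{(X_s^\ell+1)\mu_s(X_s+\bfe)}{\mu_s(X_s)},\qquad R_s^-=X_s^\ell U_s^-=\frac{\mu_s(X_s-\bfe)}{\mu_s(X_s)} .
\]
Consequently
\begin{equation}\label{eq:shift}
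\E R_s^+=\E X_s^\ell,\qquad \E[R_s^-g(X_s)]=\E\,g(X_s+\bfe)\quad\text{for }g\geq0 .
\end{equation}
Let $\psi(z)=(z-1)\log z$. Then $I=\sum_\ell I_\ell$, where
\begin{equation}\label{eq:Iell}
I_\ell(s)=\E\,\psi(U_s^+)=\E[X_s^\ell\psi(U_s^-)]=\E[R_s^+\log U_s^++R_s^-\log U_s^-].
\end{equation}
Indeed, each of these expressions equals $\sum_x\gamma(x)[f_s(x+\bfe)-f_s(x)]\log[f_s(x+\bfe)/f_s(x)]$.

\begin{lemma}\label{lem:cond}
Let $s\leq b$ and suppose that $\mu_s$ has full support. Then
\begin{gather}
\E[R_s^\pm-1\,|\,X_b]=\rme^{\pm(b-s)}(R_b^\pm-1),\label{eq:condmean}\\
I_\ell(b)+\E\,D(U_s^+,U_b^+)\leq I_\ell(s).\label{eq:gap}
\end{gather}
In particular, $I$ is non-increasing.
\end{lemma}

\begin{proof}
Let $t=b-s$ and let $P_t$ be the forward semigroup. An additional individual survives for time $t$ with probability $\rme^{-t}$, independently of the others. Hence, for $g\geq0$,
\begin{equation}\label{eq:commute}
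P_tg(x+\bfe)=\rme^{-t}P_t[g(\cdot+\bfe)](x)+(1-\rme^{-t})P_tg(x).
\end{equation}
Integrating against $\mu_s$ and using \eqref{eq:shift} on both sides, we get $\E[R_s^-g(X_b)]=\E[(\rme^{-t}R_b^-+1-\rme^{-t})g(X_b)]$. This is \eqref{eq:condmean} with the minus sign. By reversibility, $f_b=P_tf_s$ and $\E[\varphi(X_s)|X_b=x]=P_t(f_s\varphi)(x)/f_b(x)$. Taking $g=f_s$ in \eqref{eq:commute} and dividing by $f_b(x)$ therefore gives \eqref{eq:condmean} with the plus sign.

Since $\psi(z)-z\log z$ is convex, $\psi(z)\geq\psi(w)+\psi'(w)(z-w)+D(z,w)$. Take $z=U_s^+$ and $w=U_b^+$, and condition on $X_b$. By \eqref{eq:condmean}, the middle term becomes $(\rme^t-1)\psi'(w)(w-1)\geq0$. This proves \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:brw}
$\Delta_k\leq\loss_k+\loss_k'+Ch_k[I(a)-I(b)]+Ch_k^2(d+\rme^{-a}\mom_2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: likelihoods.} We repeat the proof of Lemma~\ref{lem:rw}, recording the jump times as well. Take as reference the forward chain started at $y$ and run for time $h_k$. By reversibility, the path $(X_s)_{a\leq s\leq b}$, read backwards and conditioned on $X_b=y$, has density $f_a(X_a)/f_b(y)$. The likelihood of a path of a jump chain is the product of the rates of its jumps, times the exponential of minus the integrated total rate. The path of the sampler therefore has density $\prod_\sigma(V^\sigma)^{N^\sigma}\exp\{-(V^\sigma-1)\int_a^bq^\sigma(X_s)\rmd s\}$. By data processing,
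\[
\Delta_k\leq F(a)-F(b)+\sum_\sigma\E\Big[(V^\sigma-1)\int_a^bq^\sigma(X_s)\,\rmd s-N^\sigma\log V^\sigma\Big].
\]
Jumps from $x+\sigma$ to $x$ occur at time $s$ with mean intensity $\mu_s(x+\sigma)q^{-\sigma}(x+\sigma)=\mu_s(x)q^\sigma(x)u_s^\sigma(x)$, and the chain then restarts from $x$. So the analogue of \eqref{eq:robbins} is
\begin{equation}\label{eq:counts}
\E[N^\sigma|X_b]=\int_a^b\E[R_s^\sigma|X_b]\,\rmd s .
\end{equation}
By \eqref{eq:shift}, $\sum_\sigma\E[R_b^\sigma-q^\sigma(X_b)]=0$. Using also $F(a)-F(b)\leq h_kI(a)$, we obtain
\begin{equation}\label{eq:split}
\Delta_k\leq\loss_k+h_kI(a)+\sum_\ell\int_a^b[B_\ell(s)-A_\ell(s)]\,\rmd s,
\end{equation}
where
\[
A_\ell(s)=\E[R_s^+\log U_b^++R_s^-\log U_b^-],\qquad B_\ell(s)=\E[(V^--1)(X_s^\ell-X_b^\ell)].
\]
The terms separated here are all finite. For $A_\ell$ this follows from \eqref{eq:condmean}, $I(b)<\infty$ and $(1+z)|\log z|\lesssim1+\psi(z)$. For the others it follows from \textbf{BRW1} and Step 3.

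\emph{Step 2: the term $A_\ell$.} Let $t=b-s$. Insert \eqref{eq:condmean}, write $R_b^--1=X_b^\ell(U_b^--1)+(X_b^\ell-1)$, and use the three forms of \eqref{eq:Iell}:
\[
A_\ell(s)=I_\ell(b)+(\rme^t-1)I_\ell(b)-(1-\rme^{-t})\big(I_\ell(b)+\E[(X_b^\ell-1)\log U_b^-]\big).
\]
Now $\rme^t-1\geq1-\rme^{-t}$, and $(X_b^\ell-1)\log U_b^-\leq R_b^-$, which has mean $1$. Hence $A_\ell(s)\geq I_\ell(b)-h_k$.

\emph{Step 3: the term $B_\ell$.} Let $p=1-\rme^{-h_k}$ and $M=1+\E[(X_a^\ell)^2]$. During $(a,b]$, coordinate $\ell$ sees $N^-\sim\mathrm{Poisson}(h_k)$ arrivals and $N^+$ deaths. Thus $-N^-\leq X_s^\ell-X_b^\ell\leq N^+$, and
\[
B_\ell(s)\leq\E[V^-N^++N^-]\leq\E[(V^--U_b^-)^2]+\E[(N^+)^2+N^-]+\E[U_b^-N^+].
\]
Since $V^-=U_b^-$ when $X_b^\ell=0$, the first term contributes at most $\loss_k'$ to \eqref{eq:split}. The second is at most $Ch_kM$, because $N^+$ is at most $N^-$ plus a $\mathrm{Binomial}(X_a^\ell,p)$ variable. By \eqref{eq:condmean} and \eqref{eq:counts}, $\E[N^+|X_b]\leq(\rme^{h_k}-1)U_b^+$, so the third is at most $\rme\,\E[pU_b^-U_b^+]$.

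To bound this product, let $Z$ be the number of those arrivals that are still alive at time $b$. It is $\mathrm{Poisson}(p)$ and independent of $(X_a,X_b-Z\bfe)$. By \eqref{eq:poisson} and \eqref{eq:shift}, $\E[Z|X_b]=pX_b^\ell U_b^-$. As $Z\leq X_b^\ell$, it follows that
\[
pU_b^-\leq\PP(Z\geq1|X_b)+p\,\one_{X_b^\ell=0}.
\]
The inequality $D(z,w/2)\geq0$ implies $w\leq2D(z,w)+2z$. Apply it with $z=U_a^+$, which is independent of $Z$, and $w=U_b^+$:
\begin{align*}
\E[pU_b^-U_b^+]&\leq\E[\one_{Z\geq1}U_b^+]+p\,\E U_b^+\\
&\leq2\,\E\,D(U_a^+,U_b^+)+2p\,\E U_a^++p\,\E U_b^+
\ \leq\ 2[I_\ell(a)-I_\ell(b)]+3h_kM .
\end{align*}
The last step uses \eqref{eq:gap}, \eqref{eq:shift} and $\E X_b^\ell\leq1+\E X_a^\ell\leq M$.

Finally, $X_a^\ell$ is the sum of a $\mathrm{Binomial}(X_0^\ell,\rme^{-a})$ variable and a $\mathrm{Poisson}(1-\rme^{-a})$ variable, so $M\lesssim1+\rme^{-a}\E[(X_0^\ell)^2]$. Inserting Steps 2 and 3 in \eqref{eq:split} proves the lemma.
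\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brw}]
Since $h\leq1$, we have $\sum_kh_k\rme^{-s_k}\leq\rme$. Lemma~\ref{lem:brw} then gives
\[
\sum_k\Delta_k\leq2\varepsilon^2T+C\Sigma+Ch(dT+\mom_2).
\]
Conclude with \eqref{eq:chain}, \eqref{eq:mix} and Lemma~\ref{lem:sum}, which applies by Lemma~\ref{lem:cond}.
\end{proof}

\begin{remark}\normalfont
In \cite{CDPR}, the term $B_\ell$ is treated with Lemma 5.2.6 of that paper, which asserts that $\E[X_s^\ell|X_b]=1+\rme^{b-s}(X_b^\ell-1)$. For $s<b$ the right-hand side is negative on $\{X_b^\ell=0\}$, so this identity cannot hold as stated. Step 3 shows that the convergence theorems remain valid without it.
\end{remark}

\end{document}
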